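# A short convergence proof for projected gradient decomposition with restricted feasible sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cassioli, Di Lorenzo and Sciandrone established the global convergence of an inexact decomposition method, based on gradient projection and column generation, for minimizing a convex continuously differentiable function over a product of compact convex sets. We give a short, self-contained proof of their theorem, under their conditions on the restricted feasible sets. The idea is to examine a limit point with the largest number of optimal blocks. The proof needs neither the limit theorem for the Armijo line search nor any estimate of the distance between iterates. It also removes a hypothesis: each block must be selected infinitely often, but the waiting times need not be bounded.

**Keywords:** decomposition method, projected gradient, column generation, free-steering order, network equilibrium.

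## 1 Introduction

Path-based models of symmetric network equilibrium lead to the minimization of a convex function over a product of simplices, one for each Origin/Destination (OD) pair. The paths are too many to be listed, so practical methods update one block of variables at a time and let only a few paths of that block carry flow.

Cassioli, Di Lorenzo and Sciandrone [3] describe such methods by a general Inexact Decomposition Algorithm (IDA). Each iteration takes one projected gradient step on a restricted feasible set of one block. Their main theorem [3, Proposition 1] concerns a convex continuously differentiable function on a product of compact convex sets. It states that all limit points are solutions, provided that the restricted sets are finitely many and detect non-optimality in the limit, and that every block is selected within a fixed number of iterations. Later developments can be found in [4, 5].

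The proof in [3] shows that all the blocks are tested near one and the same limit point. A quoted limit theorem for the Armijo rule forces the steps to vanish, so the iterates hardly move during the bounded wait for each block. The analysis of cyclic gradient projection in [2], which also covers nonconvex functions, follows a similar plan.

We show that in the convex case the movement of the iterates need not be controlled at all. Take a limit point with as many optimal blocks as possible. However long the algorithm goes on working on those blocks, they remain optimal in the limit. The first other block that it selects is therefore not optimal in the limit, and updating it lowers the objective by a fixed amount. This cannot happen infinitely often.

The ingredients have precedents. Optimality is transferred between limit points of equal value in the analyses of exact block minimization by Grippo and Sciandrone [6] and Tseng [9], for cyclic or essentially cyclic orders. Waiting for the first index outside a given set is a familiar device for projection methods with unrestricted control (see the survey [1]). Uniform decrease near a non-optimal point is a classical principle of convergence proofs [8]. Unbounded waiting times are admitted by Kiwiel [7] for dual ascent methods with strictly convex costs. Our contribution is to combine these ideas through the extremal choice of the limit point, an argument that we have not seen applied to decomposition methods.

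Section 2 contains the algorithm and the complete proof. Section 3 recovers the results of [3] for the network equilibrium problem, and Section 4 concludes. Appendix A shows that a condition used tacitly in [3], and explicitly here, cannot be omitted.

## 2 Convergence of the inexact decomposition algorithm

The problem under study is

$$
\min f(x),\qquad x\in\mathcal F=\mathcal F_1\times\dots\times\mathcal F_L, \tag{1}
$$

with $f:\mathbb R^n\to\mathbb R$ convex and continuously differentiable, and each $\mathcal F_h\subseteq\mathbb R^{n_h}$ nonempty, compact and convex. We write $x_{(h)}$ and $\nabla_{(h)}f(x)$ for the $h$-th blocks of $x$ and $\nabla f(x)$.

Let $x\in\mathcal F$ and let $C\subseteq\mathcal F_h$ be convex. We say that block $h$ is *optimal at $x$ over $C$* if $x_{(h)}$ minimizes $f$ over $C$ when the other blocks are held fixed. By convexity, this is equivalent to

$$
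x_{(h)}\in C\quad\text{and}\quad \nabla_{(h)}f(x)^T(z-x_{(h)})\ge 0\qquad\forall z\in C. \tag{2}
$$

When $C=\mathcal F_h$ we just say that block $h$ is *optimal at $x$*.

For each $x\in\mathcal F$ and each $h$ we are given a *restricted feasible set*, that is, a closed convex set $\mathcal F_h(x)\subseteq\mathcal F_h$ containing $x_{(h)}$. The inclusion $x_{(h)}\in\mathcal F_h(x)$ is implicit in [3], where it is used to derive the descent inequality (see Appendix A). The following is Assumption 1 of [3].

**Assumption 1.** *For each $h\in\{1,\dots,L\}$:*

(i) *there are finitely many distinct sets $\mathcal F_h(x)$, $x\in\mathcal F$;*

(ii) *if feasible points $x^k$, $k\in K$, converge to $y$, and block $h$ is optimal at $y$ over $\mathcal F_h(x^k)$ for all large $k\in K$, then block $h$ is optimal at $y$.*

In the algorithm, $P_C$ denotes the Euclidean projection onto $C$.

> **Algorithm IDA** [3]
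>
> **Data:** $x^0\in\mathcal F$, $\lambda>0$, $\gamma,\delta\in(0,1)$.
>
> For $k=0,1,\dots$:
>
> 1. Select a block $j=h^k$.
> 2. Let $d^k$ be zero outside block $j$, and set
> $$d^k_{(j)}=P_{\mathcal F_j(x^k)}\big[x^k_{(j)}-\nabla_{(j)}f(x^k)\big]-x^k_{(j)}.$$
> 3. Let $\beta^k$ be the maximum feasible step along $d^k$ (infinite if $d^k=0$). Let $\alpha^k$ be the first of the trial steps $\alpha=\delta^i\min\{\beta^k,\lambda\}$, $i=0,1,\dots$, satisfying
> $$f(x^k+\alpha d^k)\le f(x^k)+\gamma\alpha\nabla f(x^k)^Td^k. \tag{3}$$
> 4. Set $x^{k+1}=x^k+\alpha^kd^k$.

Since $x^k+d^k\in\mathcal F$, the directions are bounded and $\beta^k\ge1$. The only property of a projection $p=P_C[w]$ that we need, besides $p\in C$, is that $(p-w)^T(z-p)\ge0$ for all $z\in C$. For $j=h^k$ it reads

$$
\big(\nabla_{(j)}f(x^k)+d^k_{(j)}\big)^T\big(z-x^k_{(j)}-d^k_{(j)}\big)\ge0\qquad\forall z\in\mathcal F_j(x^k). \tag{4}
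$$

Taking $z=x^k_{(j)}$ gives $\nabla f(x^k)^Td^k\le-\|d^k\|^2$. Hence $d^k$ is either zero or a descent direction, Step 3 terminates, and $f(x^{k+1})\le f(x^k)$.

In [3] every block must be selected in any $M+1$ consecutive iterations, for a fixed $M$. We keep only the following consequence of that requirement.

**Assumption 2.** *Every block is selected infinitely often.*

The next result therefore contains [3, Proposition 1].

**Proposition 1.** *Under Assumptions 1 and 2, any sequence $\{x^k\}$ produced by Algorithm IDA has limit points, and all of them solve problem (1).*

*Proof.* Limit points exist because $\mathcal F$ is compact. As $f(x^k)$ is nonincreasing, they all have the same value $\bar f=\lim_k f(x^k)$. Choose a limit point $\bar x$ whose set $S$ of optimal blocks has the largest cardinality. If $x\in\mathcal F$ agrees with $\bar x$ outside $S$, then convexity and (2) give

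$$
f(x)\ \ge\ f(\bar x)+\sum_{h\in S}\nabla_{(h)}f(\bar x)^T(x_{(h)}-\bar x_{(h)})\ \ge\ \bar f. \tag{5}
$$

If $S$ contains every block, then $\bar f$ is the optimal value and we are done. Suppose that it does not.

Take a subsequence converging to $\bar x$, and replace each of its indices $r$ by the first $k\ge r$ with $h^k\notin S$. This index exists by Assumption 2, and $x^k$ agrees with $x^r$ outside $S$. By compactness and Assumption 1(i), the new indices contain an infinite set $K$ along which

$$
h^k=j\notin S,\qquad \mathcal F_j(x^k)=C,\qquad x^k\to y,\qquad d^k\to d,
$$

with $j$ and $C$ fixed. Then $y$ agrees with $\bar x$ outside $S$ and $f(y)=\bar f$, so by (5) every block of $S$ is optimal at $y$. By the choice of $\bar x$, block $j$ is not optimal at $y$. By Assumption 1(ii), it is not optimal at $y$ over $C$ either.

Since $C$ is closed we have $y_{(j)}\in C$, and (4) becomes in the limit

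$$
\big(\nabla_{(j)}f(y)+d_{(j)}\big)^T\big(z-y_{(j)}-d_{(j)}\big)\ge0\qquad\forall z\in C.
$$

For $d=0$ this would be the optimality condition (2) just excluded. So $d\neq0$, and taking $z=y_{(j)}$ gives $\nabla f(y)^Td\le-\|d\|^2<0$.

As $\gamma<1$, we can therefore fix $t\in(0,\min\{1,\lambda\}]$ such that

$$
f(y+td)<f(y)+\gamma t\,\nabla f(y)^Td.
$$

For large $k\in K$, condition (3) holds at $\alpha=t$ by continuity, and hence on all of $[0,t]$ by convexity. The first trial step is at least $t$ and only steps larger than $t$ can be rejected, so $\alpha^k\ge\delta t$. Thus

$$
f(x^{k+1})\le f(x^k)+\gamma\delta t\,\nabla f(x^k)^Td^k .
$$

Letting $k\to\infty$ in $K$ yields $\bar f\le\bar f+\gamma\delta t\,\nabla f(y)^Td<\bar f$, a contradiction. □

For comparison, the proof in [3] goes through four stages:

- (a) the limit theorem for the Armijo rule [3, Proposition 8], which is quoted without proof;
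- (b) the limits $\nabla f(x^k)^Td^k\to0$, $d^k\to0$ and $x^{k+1}-x^k\to0$ along the whole sequence;
- (c) the transport of a limit point across $M$ iterations, once for each block;
- (d) the continuity of the projection and the fixed-point form of the optimality conditions.

Here (b) and (c) disappear. Their role is taken by the choice of $\bar x$ and by inequality (5), which the original proof also needs in order to pass from optimality of all blocks to global optimality. Stage (d) is replaced by a limit in (4), and stage (a) by the inspection of the single step $t$.

**Remark.** The proof applies unchanged if Step 4 returns any $x^{k+1}\in\mathcal F$ that agrees with $x^k$ outside block $h^k$ and satisfies $f(x^{k+1})\le f(x^k+\alpha^kd^k)$. This covers exact minimization over the restricted set. In that case the steps need not vanish, as a constant $f$ shows, so stage (b) would be unavailable.

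## 3 Application to network equilibrium problems

In the network problem the variables are path flows. The flows of each OD pair are nonnegative and sum to its demand, and the partial derivatives of the convex continuously differentiable function $f$ are the path costs.

Partition the OD pairs into $L$ groups, and let $\mathcal F_h$ be the product of the simplices of group $h$. For each $x\in\mathcal F$ fix one cheapest path for every OD pair. Let $\mathcal F_h(x)$ consist of the flows in $\mathcal F_h$ that use only these cheapest paths and the paths with positive flow in $x$. Algorithms IDA-OD, IDA-O and PG of [3] correspond to one group per pair, one group per origin, and a single group. The next result thus contains Propositions 3, 5 and 7 of [3].

**Proposition 2.** *For any partition of the OD pairs, these sets are restricted feasible sets satisfying Assumption 1. Hence, if every group is selected infinitely often, the iterates of IDA have limit points, and all of them solve (1).*

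*Proof.* The set $\mathcal F_h(x)$ is closed and convex, and contains $x_{(h)}$. It is determined by a subset of the finitely many paths, so (i) holds.

For (ii) we fix the cheapest paths along a subsequence, as in [3, Appendix B]. Let $x^k\to y$ satisfy the hypothesis of (ii), and let $v^k\in\mathcal F_h(x^k)$ put each demand of group $h$ on its chosen cheapest path. Then $v^k$ minimizes $\nabla_{(h)}f(x^k)^Tz$ over $z\in\mathcal F_h$. Some value $v$ of $v^k$ occurs infinitely often, and by continuity it minimizes $\nabla_{(h)}f(y)^Tz$ over $\mathcal F_h$. Therefore

$$
\nabla_{(h)}f(y)^T(z-y_{(h)})\ \ge\ \nabla_{(h)}f(y)^T(v-y_{(h)})\ \ge\ 0\qquad\forall z\in\mathcal F_h,
$$

where the last inequality is (2) over $\mathcal F_h(x^k)$, for a large $k$ with $v^k=v$. This proves (ii), and Proposition 1 gives the last assertion. □

## 4 Conclusion

For a convex continuously differentiable objective on a product of compact convex sets, with restricted sets satisfying Assumption 1, the convergence of IDA follows from one extremal choice among the limit points. The order of the blocks is irrelevant as long as each is selected infinitely often. The argument relies on convexity, which is a hypothesis of the theorem in [3], and does not address the nonconvex problems treated in [2].

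## A On the condition $x_{(h)}\in\mathcal F_h(x)$

This appendix is not used in the proofs above. It shows that the theorem of [3] would be false without the inclusion $x_{(h)}\in\mathcal F_h(x)$, even when every line search is well defined.

Take $L=1$, $\mathcal F=[-1,1]^2$, $f(x)=\|x\|^2/2$ and $T=[-\tfrac12,\tfrac12]\times\{1\}$. For $x=(u,1)\in T$, let $\mathcal F_1(x)$ be $\{(-1,1)\}$ if $u\ge0$ and $\{(1,1)\}$ if $u<0$. For $x\notin T$, let $\mathcal F_1(x)=\mathcal F$.

Only three sets occur, so Assumption 1(i) holds. Condition (ii) is trivial for a sequence with infinitely many terms outside $T$. Any other convergent sequence has its limit in $T$, which meets neither singleton, so (ii) holds vacuously. The single block is selected at every iteration.

Let $\lambda=\delta=1/2$, and suppose that $x^k=(u^k,1)\in T$ with $u^k$ irrational. Then $d^k=(-\operatorname{sgn}u^k-u^k,\,0)$ is a feasible descent direction with $\beta^k=1$, and $\alpha^k\in\{\tfrac12,\tfrac14,\dots\}$. Hence

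$$
u^{k+1}=(1-\alpha^k)u^k-\alpha^k\operatorname{sgn}u^k
$$

is irrational, and $|u^{k+1}|<|u^k|$ because $f$ decreases. Starting from such a point, the iterates remain in $T$ forever, whereas the only solution is the origin.

## References

[1] H. H. Bauschke and J. M. Borwein. On projection algorithms for solving convex feasibility problems. *SIAM Review*, 38(3):367–426, 1996.

[2] S. Bonettini, M. Prato, and S. Rebegoldi. A cyclic block coordinate descent method with generalized gradient projections. arXiv:1502.06737, 2015.

[3] A. Cassioli, D. Di Lorenzo, and M. Sciandrone. Decomposition methods based on projected gradient for network equilibrium problems. Preprint, Optimization Online, 2011.

[4] A. Cassioli, D. Di Lorenzo, and M. Sciandrone. On the convergence of inexact block coordinate descent methods for constrained optimization. *European Journal of Operational Research*, 231(2):274–281, 2013.

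[5] D. Di Lorenzo, A. Galligari, and M. Sciandrone. A convergent and efficient decomposition method for the traffic assignment problem. *Computational Optimization and Applications*, 60(1):151–170, 2015.

[6] L. Grippo and M. Sciandrone. On the convergence of the block nonlinear Gauss–Seidel method under convex constraints. *Operations Research Letters*, 26(3):127–136, 2000.

[7] K. C. Kiwiel. Free-steering relaxation methods for problems with strictly convex costs and linear constraints. IIASA Working Paper WP-94-089, Laxenburg, 1994.

[8] E. Polak. *Computational Methods in Optimization: A Unified Approach*. Academic Press, New York, 1971.

[9] P. Tseng. Convergence of a block coordinate descent method for nondifferentiable minimization. *Journal of Optimization Theory and Applications*, 109(3):475–494, 2001.
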